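# The Price of Degree in Nonparametric Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for nonparametric graphical models usually charge one low-dimensional rate per interaction, under conditions that keep the graph small or sparse. We show that for rough potentials this accounting fails, and we find what replaces it.

Consider densities on $[0,1]^d$ whose potentials involve at most $k$ variables and are $r$-Hölder, with $r\le1$ and $r<k/2$. For every sample size $n$, every $d\ge k$ and every degree bound $\Delta\le d$, we determine the minimax Kullback–Leibler risk on the worst graph. The bounds match up to constants, apart from one logarithm at $r=(k-1)/2$. In pairwise models with $r<1$, the risk per edge rises with the degree from $n^{-r/(r+1)}$ to $n^{-r/2}$, along a curve that changes form at $r=1/2$. A second construction attains the exponent $r/2$, up to an arbitrarily small loss, with all bivariate marginals nearly uniform. Hence for $r<1$ no estimator satisfies the risk bound of Janofsky [2015] without a restriction on the graph. For pairwise Sobolev potentials with $r>1$, no restriction is needed.

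## 1 Introduction

Graphical structure makes density estimation possible in many dimensions, because it replaces one function of $d$ variables by many functions of a few. Let $E$ be a family of nonempty subsets of $V=\{1,\dots,d\}$, each of size at most $k$, and consider the densities

$$p_f(x)=\exp\Big\{\sum_{S\in E}f_S(x_S)-Z(f)\Big\},\qquad x\in[0,1]^d .$$

The *degree* of $E$ is the largest number of its members that contain one vertex. The case $k=2$ is the pairwise model. We ask whether the cost of estimating $p_f$ is the sum of the costs of its potentials. Two familiar cases suggest that it is.

**Example 1.1 (Disjoint interactions).** If $E$ consists of disjoint $k$-sets, the blocks are independent. For potentials of smoothness $r$, the Kullback–Leibler risk has order $|E|n^{-2r/(2r+k)}$. We call this the *additive rate*.

**Example 1.2 (Gaussian and Ising models).** On every graph, the minimax total variation risk has order $\min\{1,\sqrt{(|E|+d)/n}\}$ [Devroye et al., 2020]. The arrangement of the edges is irrelevant.

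### 1.1 Previous Work

For fixed $d$, rates governed by the interaction order go back to Stone [1994]. Vandermeulen et al. [2024] obtain the $L_1$ rate $n^{-1/(2+k)}$, up to logarithms, for positive Lipschitz densities on a fixed graph with clique size $k$. Fan et al. [2026] give Kullback–Leibler rates for score matching in fixed dimension. Li et al. [2026] find minimax rates for interaction operators in a functional model on growing graphs of bounded degree.

The closest work is Janofsky [2015, Section 2.5], which extends the exponential series method of Barron and Sheu [1991] to growing pairwise models. It assumes Sobolev potentials, and bivariate marginals bounded away from zero and infinity. With a bounded basis, its edge term is $|E|n^{-r/(r+1)}\log(nd)$. A side condition on the truncation level confines that rate to $r>1/2$ and $|E|\lesssim n^{(2r-1)/(4r+4)}$. We know of no earlier lower bound showing that a restriction of this kind is needed.

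The exponent $r/k$ is familiar from the convergence of empirical measures [Dudley, 1969], and as a *suboptimal* rate of minimum contrast estimators [Birgé and Massart, 1993]. Here it is the minimax rate per interaction once the degree reaches $n^{r/k}$.

This paper makes two contributions. Section 2.1 gives the minimax risk as a function of the degree, for $r\le1$ and $r<k/2$. Section 2.2 shows that bounded bivariate marginals do not restore the additive rate in pairwise models with $r<1$. Section 2.3 records the contrasting result for $r>1$.

### 1.2 Notation and Preliminaries

We observe $X^1,\dots,X^n$ drawn independently from $p_f$, and $P_f$ denotes integration against $p_f$. For $0<r\le1$, let $\mathcal F(E)$ be the set of $f=(f_S)_{S\in E}$ with

$$|f_S(x)-f_S(x')|\le\sum_{v\in S}|x_v-x_v'|^r .\tag{1}$$

Define

$$\mathcal R_n(E)=\inf_{\hat p}\sup_{f\in\mathcal F(E)}\mathbb E\,\mathrm{KL}(p_f\mid\hat p),\qquad \mathcal R(n,d,\Delta)=\max_{\deg E\le\Delta}\mathcal R_n(E).$$

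The infimum is over all density estimators. We also use the Sobolev condition

$$\sum_j(1+|j|^2)^r\theta_j^2\le1\tag{2}$$

on the coefficients of a potential in the tensor trigonometric basis. A potential is *centered* if it integrates to zero in each variable. Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ and $\lesssim$ depend only on $r$ and $k$.

## 2 Main Results

### 2.1 Minimax Risk

**Theorem 2.1.** Let $k\ge2$, $0<r\le1$ and $r<k/2$. Let $n\ge1$, $d\ge k$ and $1\le\Delta\le d$. Put

$$z=\frac{\Delta^{k/r}}n,\qquad \gamma=\min\Big\{\frac{2r}{2r+k-1},\frac12\Big\},$$

$$\rho=\begin{cases}\Delta n^{-2r/(2r+k)}+z^\gamma,& z\le1,\\[2pt] \min\{z^{r/k},\ \log2\Delta\},& z>1.\end{cases}$$

If $r\ne(k-1)/2$, then

$$c\,d\rho\le\mathcal R(n,d,\Delta)\le C\,d\rho .$$

If $r=(k-1)/2$, the same holds with $z^\gamma$ multiplied by $\log(e+1/z)$ in the upper bound.

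If only $\Delta$ is known, and not $E$, the upper bound increases by at most $Cd\Delta\log d/n$. Its order is therefore unchanged when $\log d\le n^{k/(2r+k)}$.

**Corollary 2.2.** For pairwise models, the risk per edge $\mathcal R(n,d,\Delta)/(d\Delta)$ has the following order.

| | $0<r<1/2$ | $1/2<r<1$ |
|---|---|---|
| Threshold $\Delta_*$ | $n^{r/((r+1)(3-2r))}$ | $n^{r/(2r+2)}$ |
| $\Delta\le\Delta_*$ | $n^{-r/(r+1)}$ | $n^{-r/(r+1)}$ |
| $\Delta_*\le\Delta\le n^{r/2}$ | $\Delta^{(3-2r)/(2r+1)}n^{-2r/(2r+1)}$ | $\Delta^{(1-r)/r}n^{-1/2}$ |
| $\Delta\ge n^{r/2}$ | $\min\{n^{-r/2},\Delta^{-1}\log2\Delta\}$ | $\min\{n^{-r/2},\Delta^{-1}\log2\Delta\}$ |

*Remark 2.3.* The excess risk can change the sample size needed for consistency. For pairwise models with $r<1/2$ and $\Delta=d$, the risk tends to zero exactly when $n/d^{1+5/(2r)}\to\infty$. The additive rate predicts the smaller exponent $2+2/r$. For Lipschitz potentials with $k\ge4$ and $\Delta=d$, the exponent is $(3k+1)/2$ instead of $k+2$.

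### 2.2 Bounded Marginals

The densities behind Theorem 2.1 contain strongly dependent pairs. One might hope that a bound on the bivariate marginals removes the difficulty. It does not.

**Theorem 2.4.** Let $k=2$, $0<r<1$ and $\eta>0$. For all sufficiently large $n$, there are $d\le n^{r/2+\eta}$ and a finite family of densities on the complete graph $E$, without vertex potentials, such that:

1. every potential is centered and satisfies both (1) and (2);
2. every bivariate marginal density lies between $1-\eta$ and $1+\eta$;
3. for every estimator, some member $p$ satisfies
$$\mathbb P\big\{\mathrm{KL}(p\mid\hat p)\ge|E|\,n^{-r/2-\eta}\big\}\ge\tfrac12 .$$

The exponent $r/2$ is optimal, since $\mathcal R_n(E)\le C|E|n^{-r/2}$ for every pairwise $E$.

*Remark 2.5.* This family meets the basis, coefficient and marginal assumptions of the risk theorem in Janofsky [2015]. Since $r/2<r/(r+1)$, deleting that theorem's side condition makes its bound false by a power of $n$, whichever estimator is used. The total risk in this example diverges, while the additive prediction for the risk per vertex tends to zero.

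### 2.3 Smooth Potentials

**Proposition 2.6.** Let $k=2$ and $r>1$, and let all vertex and edge potentials satisfy (2). On every known graph with $s$ edges, the minimax risk is at most
$$C\big(dn^{-2r/(2r+1)}+s\,n^{-r/(r+1)}\big).$$

Thus, for pairwise Sobolev models, the additive bound holds on all graphs when $r>1$ and fails on some when $r<1$.

### 2.4 Discussion

The proofs are in the appendices. We describe the mechanisms informally here.

A vertex of degree $\Delta$ can be pinned to an interval of length $\Delta^{-1/r}$. A clique can therefore hold many copies of one variable at that resolution. Edges to these copies can repeat the same small perturbation, so that their effects add before they are squared. Below that resolution the variables cannot be copied, and martingale cancellation limits the damage. The quantity $z$ is the number of $k$-dimensional cells of side $\Delta^{-1/r}$ per observation.

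Several tools are borrowed.

- The link between Bayes risk and mutual information is standard [Haussler and Opper, 1997].
- Exchanging the truth with a posterior draw is the Nishimori identity [Nishimori, 2001].
- The preliminary bound (5) is in the spirit of Dudík et al. [2007]. Its refinement uses a sample-split bias correction of the kind studied by Robins et al. [2008].
- Appendix B uses the second moment method for spin glasses [Talagrand, 2011].
- Appendix C builds on the associative memories of Willshaw et al. [1969] and Gripon and Berrou [2011].
- Proposition 2.6 adapts the Gaussian mixture argument of Kakade et al. [2005].

## 3 Conclusions

For $r\le1$ and $r<k/2$, counting interactions does not determine the cost of a nonparametric graphical model. We found the worst-case dependence on the degree. In pairwise models with $r<1$, nearly uniform bivariate marginals leave the worst exponent per edge unchanged.

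We have not removed the logarithm at $r=(k-1)/2$, or treated $1<r\le k/2$. Under bounded marginals, the dependence on intermediate degrees is open. Finally, the upper bound in Theorem 2.1 comes from minimax duality and provides no efficient algorithm.

## Appendix A. Upper Bounds

### A.1 Bayes Risk

For a finitely supported prior, let $B_n$ be the Bayes risk. Let $I_n$ be the mutual information between the parameter and $n$ observations.

**Lemma A.1.**

(a) $B_n=I_{n+1}-I_n$ is nonincreasing, and $B_n\ge(I_N-nI_1)/N$ for $N>n$.

(b) Suppose an event has probability $P$ under the joint law of the parameter and $N$ observations, and $Q$ under the product of their marginals. Then $I_N\ge P\log(1/Q)-\log2$.

(c) $\mathcal R_n(E)$ is the supremum of $B_n$ over finitely supported priors. The same holds for a finite union of classes $\mathcal F(E)$.

*Proof.* The Bayes estimator is the predictive density, which gives the identity in (a). Additional data cannot increase the Bayes risk. Hence $I_n\le nI_1$ and $I_N-I_n\le NB_n$. Part (b) is data processing.

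For (c), normalize $f_S(0)=0$, so that the class is compact in the supremum norm. All Bayes estimators satisfy $|\log\hat p|\le2k|E|$. The estimators obeying this bound form a convex set, and their risks are uniformly equicontinuous in $f$. The risk is convex in the estimator. Apply the minimax theorem on a finite net and let its mesh tend to zero. ∎

### A.2 Two Estimates

Let $E$ have degree at most $\Delta$. Then $\log p_f$ is $r$-Hölder with constant $\Delta$ in each coordinate. This property survives conditioning on, or integrating out, other coordinates. All grid sizes in this appendix are powers of two.

**Lemma A.2.** Let $x\mapsto\mu_x$ be a probability kernel into $[0,1]^S$. Suppose that each dyadic cube $B$ of side $1/m$ has $\mu_x(B)\le\beta$. If $P_n$ is the empirical measure, then
$$\mathbb E\sum_B|(P_n-P_f)\mu_\cdot(B)|\le\sqrt{m^k\beta/n}.$$

*Proof.* Each term has expectation at most $\sqrt{\beta P_f\mu_\cdot(B)/n}$. Apply Cauchy–Schwarz. ∎

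Fix $M$ with $M^r\ge\Delta$. Let $\lambda_v$ be the uniform law on the dyadic interval of length $1/M$ containing $x_v$. Let $\mathcal G_0$ be generated by all $d$ of these intervals, and $\mathcal G_v$ by $\mathcal G_0$ and $x_1,\dots,x_v$. Write $a_v^f$ for the conditional law of $x_v$ given $\mathcal G_{v-1}$ under $p_f$. The Hölder property gives
$$da_v^f/d\lambda_v\le3.\tag{3}$$

**Lemma A.3.** Let $f,h\in\mathcal F(E)$ and $K=\mathrm{KL}(p_f\mid p_h)$. Given functions $|w_S|\le\eta$ on $[0,1]^S$, set
$$\tilde w_S(x)=\int w_S\,d\bigotimes_{v\in S}(\delta_{x_v}-a_v^h).$$
Then
$$\Big|\sum_{S\in E}P_f\tilde w_S\Big|\le C\big(\Delta\eta K+\eta\sqrt{d\Delta K}\big).$$

*Proof.* Expectations are under $p_f$. Put $\xi_v=\delta_{x_v}-a_v^f$, $\varepsilon_v=a_v^f-a_v^h$ and $K_v=\mathrm{KL}(a_v^f\mid a_v^h)$. The chain rule gives $\sum_v\mathbb EK_v\le K$.

We first claim that, for any family $\mathcal I$ of distinct sets of size at most $j$ and any functions $|u_I|\le\eta$,
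$$\mathbb E\Big[\Big(\sum_{I\in\mathcal I}\int u_I\,d\bigotimes_{v\in I}\xi_v\Big)^2\,\Big|\,\mathcal G_0\Big]\le3^j\eta^2|\mathcal I|.\tag{4}$$
This is clear for $j=0$. In general, group the sets by their largest element. Apart from a possible constant $u_\emptyset$, the sum becomes $\sum_v\int U_v\,d\xi_v$, with $U_v$ measurable for $\mathcal G_{v-1}$. These terms are martingale differences. By (3), their conditional variances are at most $3\int U_v^2\,d\lambda_v$. Applying the induction hypothesis to each $U_v(y)$ proves (4).

Now expand $\bigotimes_{v\in S}(\xi_v+\varepsilon_v)$. A term whose last factor is a $\xi$ has mean zero. A term containing two factors $\varepsilon_u,\varepsilon_v$ is at most $C\eta(K_u+K_v)$ in absolute value, by Pinsker's inequality. Such terms contribute at most $C\Delta\eta K$ in total.

The remaining terms have exactly one $\varepsilon$, in the last position. Their sum is $\sum_v\int T_v\,d\varepsilon_v$, where
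$$T_v(y)=\sum_{S:\max S=v}\int w_S(\cdot,y)\,d\bigotimes_{u\in S\setminus v}\xi_u .$$
By (4), $\mathbb E\int T_v^2\,d\lambda_v\le C\eta^2\Delta$. By (3), and since squared Hellinger distance is at most KL, we have $\int(d\varepsilon_v/d\lambda_v)^2d\lambda_v\le12K_v$. Cauchy–Schwarz completes the proof. ∎

### A.3 Proof of the Upper Bound in Theorem 2.1

Every one-dimensional conditional density is at most $C\Delta^{1/r}$, by the Hölder property. Thus the uniform density has loss at most $Cd\log2\Delta$.

Fix a finitely supported prior. Let $f$ be the truth and $f'$ a posterior draw given $n$ observations. Put $g=f-f'$ and $J_n=\mathbb E\,\mathrm{KL}(p_f\mid p_{f'})$. Convexity gives $B_n\le J_n$. Since $f$ and $f'$ are exchangeable given the data,
$$2J_n=\sum_S\mathbb E(P_f-P_{f'})g_S .$$

Let $\Pi_m$ average over dyadic cubes of side $1/m$, and put $g_{S,m}=(\Pi_m-\Pi_{m/2})g_S$. Then $\|g_S-\Pi_mg_S\|_\infty\le2km^{-r}$ and $\|g_{S,m}\|_\infty\le Cm^{-r}$. The constant $\Pi_1g_S$ contributes nothing.

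Insert $P_n$ between $P_f$ and $P_{f'}$. Exchangeability and Lemma A.2, with $\mu_x=\delta_{x_S}$, give
$$\mathbb E|(P_f-P_{f'})g_{S,m}|\le Cm^{k/2-r}n^{-1/2}.$$
Sum over $m\lesssim n^{1/k}$ and bound the rest in the supremum norm. This yields
$$J_n\le C|E|n^{-r/k}\le Cd\,z^{r/k}.\tag{5}$$
It settles the case $z>1$, and also the last sentence of Theorem 2.4.

Now let $z\le1$. We compare $J_{2n}$ with $J_n$. Draw $f'$ from the posterior given $2n$ observations. Independently, draw $h$ from the posterior given the first $n$. Let $P_n$ be the empirical measure of the last $n$. The triples $(f,h,\text{data})$ and $(f',h,\text{data})$ have the same law. Hence
$$\mathbb E\,\mathrm{KL}(p_f\mid p_h)=\mathbb E\,\mathrm{KL}(p_{f'}\mid p_h)=J_n,$$
and Lemma A.2 applies to both $f$ and $f'$ with kernels that depend on $h$.

Let $A$ be a large constant, and round each of the following up to a power of two:
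$$M=(A\Delta)^{1/r},\quad m_0=\max\{M,n^{1/(2r+k)}\},\quad m_1=\max\{m_0,\Delta^{1/r}z^{-1/(2r+k-1)}\}.$$
Put $b(n)=\Delta n^{-2r/(2r+k)}+z^\gamma$, with the logarithmic factor included when $r=(k-1)/2$. We split each $g_S$ into three parts.

*Low frequencies.* The terms $\Pi_{m_0}g_S$ contribute at most
$$Cd\Delta\, m_0^{k/2-r}n^{-1/2}\le C_Ad\big(\Delta n^{-2r/(2r+k)}+z^{1/2}\big).$$

*High frequencies.* The function $g_S-\Pi_{m_1}g_S$ integrates to zero on each cube of side $1/m_1$. On such a cube, the marginal density of $x_S$ varies by a factor of at most $1+C\Delta m_1^{-r}$. These terms contribute at most
$$Cd\Delta^2m_1^{-2r}\le Cd\,z^{2r/(2r+k-1)}.$$

*Middle frequencies.* Let $w_S=(\Pi_{m_1}-\Pi_{m_0})g_S$, which is bounded by $\eta=4km_0^{-r}$. The difference $w_S(x_S)-\tilde w_S(x)$ is a signed sum of fewer than $2^k$ integrals $\int w_S\,d\mu_x$. Each $\mu_x$ is a product of point masses and at least one factor $a_v^h$. By (3), it gives mass at most $3M/m$ to every cube of side $1/m\le1/M$. Lemma A.2 bounds the total contribution of these integrals by
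$$Cd\Delta\sqrt{M/n}\sum_{m_0<m\le m_1}m^{(k-1)/2-r}\le C_Ad\,z^{1/2}\sum_{m_0<m\le m_1}(m/M)^{(k-1)/2-r}.$$
The sum is dyadic, so the right side is at most $C_Ad\,b(n)$.

For the terms $\tilde w_S$, apply Lemma A.3 to $(f,h)$ and to $(f',h)$, conditionally on $(f,f',h)$. Since $\Delta\eta\le4k/A$, they contribute at most
$$C\big(\Delta\eta J_n+\eta\sqrt{d\Delta J_n}\big)\le\frac CAJ_n+C_Ad\Delta n^{-2r/(2r+k)}.$$

For $A$ large enough, we obtain
$$J_{2n}\le J_n/4+Cd\,b(n)\qquad(z\le1).$$
For $z\ge1$, which includes $n=1$, the bound (5) gives $J_n,J_{2n}\le Cd\,b(n)$, because $r/k\le\gamma$. Also $b(n)\le2b(2n)$. Induction gives $J_n\le Cd\,b(n)$ when $n$ is a power of two. Lemma A.1 extends the bound to $\mathcal R_n(E)$ for all $n$.

Finally, let the prior also randomize $E$. Then
$$B_j=I(E;X^{j+1}\mid X^1,\dots,X^j)+I(f;X^{j+1}\mid X^1,\dots,X^j,E).$$
The first terms sum to at most the entropy of $E$, which is at most $Cd\Delta\log d$. The second term is at most $\mathcal R(j,d,\Delta)$. Average over $n/2\le j\le n$ and use Lemma A.1. ∎

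### A.4 Proof of Proposition 2.6

For a potential in $t\in\{1,2\}$ variables, put $\epsilon=n^{-2r/(2r+t)}$ and $\tau_j^{-2}=n\epsilon(1+|j|^2)^r$. Since $2r>t$, we have $\sum_j\log(1+n\tau_j^2)\le Cn\epsilon$.

Let $\pi$ give all coefficients independent $N(0,\tau_j^2)$ laws. Let $Q$ give them independent $N(\theta_j,\tau_j^2/(1+n\tau_j^2))$ laws, where $\theta$ is the truth. By (2), each potential contributes at most $Cn\epsilon$ to $\mathrm{KL}(Q\mid\pi)$. It contributes at most $C\epsilon$ to the pointwise variance, under $Q$, of the perturbation $\xi$ of $\sum_Sf_S$. Jensen's inequality gives
$$\mathbb E_Q\mathrm{KL}(p_f\mid p_{f+\xi})=\mathbb E_Q\log P_fe^\xi\le\tfrac12\sup_x\operatorname{var}\xi(x).$$

The risks of the first $n$ predictive densities under $\pi$ sum to the divergence of $p_f^{\otimes n}$ from the Bayes mixture. This is at most $n\,\mathbb E_Q\mathrm{KL}(p_f\mid p_{f+\xi})+\mathrm{KL}(Q\mid\pi)$. By convexity, their average has the stated risk. ∎

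## Appendix B. The Lower Bound in Theorem 2.1

**Proposition B.1.** There is a constant $A$ with the following property. Let $\ell,\kappa,L,M,m$ be positive integers with $L\mid M$ and $2\le M\le m$, and let $0<a\le1$. Put $D=\ell\kappa$, $K=m^{k-1}$ and $R=a^2\ell$. Suppose that:

- (i) $Aam^r\le\kappa$;
- (ii) $R\le L$ and $ADe^R\le K$;
- (iii) either $\kappa=1$, or both $ALM^r\le D$ and $AL^2\le\kappa$;
- (iv) $Ana^2\le KM$.

Then some $E$ on $kD$ vertices, of degree $2D-1$, carries a prior on $\mathcal F(E)$ with $B_n\ge cDR$.

In Sections B.1 and B.2, the constants $c,C$ do not depend on $A$ once $A$ is large.

### B.1 Construction

Take $D$ *hubs* $y_1,\dots,y_D\in\mathbb R/\mathbb Z$, divided into $\ell$ groups of size $\kappa$. Take also $D$ *blocks* $x_1,\dots,x_D\in[0,1]^{k-1}$. Let $\|y\|$ and $\|y\|_L$ denote the distances from $y$ to $\mathbb Z$ and to $(2L)^{-1}\mathbb Z$. Summing over unordered pairs of hubs, define
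$$U(y)=\sum_{\text{same group}}\|y_v-y_{v'}\|^r+\sum_{\text{different groups}}\|y_v-y_{v'}\|_L^r .$$

Let $\Lambda_\alpha(y)=(1-2M\|y-\alpha/(2M)\|)_+$, and put $\psi_\alpha=\Lambda_\alpha-\Lambda_{\alpha+M}$ for $1\le\alpha\le M$. Then $\sum_\alpha|\psi_\alpha|=1$ and $\sum_\alpha\psi_\alpha^2\ge1/2$. Let $\Phi_{j\alpha}(y)$ be the average of $\psi_\alpha(y_v)$ over group $j$.

For a block, put $\omega(x)=\prod_l\sin(2\pi mx_l)$. Let $\omega_u$ be its restriction to the $u$th of the $K$ grid cubes of side $1/m$. Define the feature vector
$$\phi_{iuj\alpha}=\omega_u(x_i)\Phi_{j\alpha}(y).$$
It has $P=DK\ell M$ entries. Writing $|\cdot|$ for the Euclidean norm, we have $|\phi|^2\le\|\phi\|_1\le D\ell$.

For $\sigma$ uniform on $\{\pm1\}^P$, let
$$p_\sigma=Z_\sigma^{-1}\exp\{-U+a\langle\sigma,\phi\rangle\}.$$
The potential joining a block to a hub is bounded by $a/\kappa$ and has Lipschitz constant at most $Cma/\kappa$. It satisfies (1) by (i). The terms of $U$ also satisfy (1), and the degree is $2D-1$.

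Let $\bar p\propto e^{-U}\prod_t\cosh(a\phi_t)$, where $t$ runs over all $P$ indices. Its hub marginal is $\nu\propto e^{-U}\zeta^D$, with
$$\zeta(y)=\int\prod_{j,\alpha}\cosh\big(a\omega(x)\Phi_{j\alpha}(y)\big)\,dx\in[1,e^{R/2}].$$
Given $y$, the blocks are independent under $\bar p$. The cube containing $x_i$ is uniform and independent of $\omega(x_i)$, and $\omega(x_i)$ has a symmetric law.

Two operations preserve both $\nu$ and this conditional law: shifting all hubs by $1/(2M)$, and shifting one group by $1/(2L)$. Each permutes the affected entries of $\Phi$ cyclically, up to signs. Shifting group $j$ by $1/2$ negates $\Phi_{j\cdot}$.

### B.2 Supporting Lemmas

**Lemma B.2.** $\mathbb E_\nu|\Phi|^2\ge\ell/4$.

*Proof.* This is immediate if $\kappa=1$. Otherwise, note that $U\ge(D/2)\min_v\sum_{v'}\|y_v-y_{v'}\|_L^r$. Consequently
$$\int e^{-U/2}\le D(CLD^{-1/r})^{D-1}.$$
Restricting all hubs to lie within $D^{-1/r}/2$ of $y_1$ gives
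$$\int e^{-U}\ge e^{-D/2}(D^{-1/r})^{D-1}.$$
Hence $\mathbb E_\nu e^{U/2}\le e^{DR/2}(CL)^D$. Jensen's inequality and $R\le L$ give $\mathbb E_\nu U\le CDL$.

Next,
$$\langle\psi(y),\psi(y')\rangle\ge\tfrac12-\min\{2,CM\|y-y'\|\}\ge\tfrac12-CM^r\|y-y'\|_L^r-CL^r\|y-y'\|^r .$$
The last step holds because the two distances agree when $\|y-y'\|\le1/(4L)$.

Average the triangle inequality over a third hub. This shows that the sum of $\|y_v-y_{v'}\|_L^r$ over ordered pairs in a common group is at most $4\kappa U/D$. Therefore
$$\mathbb E_\nu|\Phi|^2\ge\frac\ell2-\frac C{\kappa^2}\Big(\frac{M^r\kappa}D+L^r\Big)\mathbb E_\nu U\ge\frac\ell2-C\ell\Big(\frac{LM^r}D+\frac{L^2}\kappa\Big).$$
Now use (iii). ∎

**Lemma B.3.** Put $W_\sigma=Z_\sigma/\mathbb EZ_\sigma$ and $Y_\sigma=W_\sigma P_\sigma\phi$. Then
$$\operatorname{var}W_\sigma\le e^{1/A}-1,\qquad\mathbb E\langle\sigma,Y_\sigma\rangle\ge caD\ell,\qquad\mathbb E|Y_\sigma|^2\le\frac{Ca^2D\ell}{KM}.$$

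*Proof.* Let $\tau_t=\tanh(a\phi_t)$. Then
$$W_\sigma=\mathbb E_{\bar p}\prod_t(1+\sigma_t\tau_t),\qquad Y_\sigma=\mathbb E_{\bar p}\,\phi\prod_t(1+\sigma_t\tau_t).$$
Thus $\mathbb E\langle\sigma,Y_\sigma\rangle=\mathbb E_{\bar p}\langle\phi,\tau\rangle\ge(a/2)\mathbb E_{\bar p}|\phi|^2$. The conditional density of a block increases with $|\omega|$, so $\mathbb E_{\bar p}[\omega(x_i)^2\mid y]\ge\int\omega^2=2^{1-k}$. Lemma B.2 gives the second claim.

Let primes denote an independent draw from $\bar p$. Averaging over $\sigma$ gives
$$\mathbb EW_\sigma^2=\mathbb E\prod_t(1+\tau_t\tau_t'),\qquad\mathbb E|Y_\sigma|^2=\mathbb E\,\langle\phi,\phi'\rangle\prod_t(1+\tau_t\tau_t').$$
Put $Q_j=\sum_\alpha|\Phi_{j\alpha}\Phi'_{j\alpha}|\le1$ and $Q=\sum_jQ_j$.

Given $y,y'$, the product splits into independent factors, one for each block. A factor equals $1$ unless $x_i$ and $x_i'$ share a cube, which has probability $1/K$. In that case it equals
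$$G(\omega,\omega')=\prod_{j,\alpha}\big(1+\tanh(a\omega\Phi_{j\alpha})\tanh(a\omega'\Phi'_{j\alpha})\big)\in(0,e^{a^2Q}],$$
where $\omega=\omega(x_i)$ and $\omega'=\omega(x_i')$. The conditional mean of the product over any set of blocks is therefore at most $(1+e^R/K)^D\le e^{1/A}$. This proves the first claim, and also
$$\mathbb E|Y_\sigma|^2\le\frac{CD}K\,\mathbb E\Big|\langle\Phi,\Phi'\rangle\,\mathbb E[\omega\omega'G\mid y,y']\Big|.$$

Let
$$\Theta=\sum_{j,\alpha}\operatorname{artanh}\big(\tanh(a\omega\Phi_{j\alpha})\tanh(a\omega'\Phi'_{j\alpha})\big).$$
We have $\log G(\omega,\omega')-\log G(-\omega,\omega')=2\Theta$. By the symmetry of $\omega$,
$$\big|\mathbb E[\omega\omega'G\mid y,y']\big|\le e^{a^2Q}\,\mathbb E\big[|\Theta|\,\big|\,y,y'\big].$$

Shift each group of $y$ independently by $0$ or $1/2$. This fixes $Q$ and gives independent signs to the group sums in $\langle\Phi,\Phi'\rangle$ and in $\Theta$. Those sums are bounded by $Q_j$ and $2a^2Q_j$ respectively. By Cauchy–Schwarz, the average of $|\langle\Phi,\Phi'\rangle\Theta|$ is at most $2a^2\sum_jQ_j^2\le2a^2Q$. Hence
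$$\mathbb E|Y_\sigma|^2\le\frac{Ca^2D}K\,\mathbb E\big[Qe^{a^2Q}\big].$$

The average of $Q_j$ over shifts of group $j$ is at most $1/L$. Its average over shifts of all hubs is at most $1/M$. Using $e^x\le1+2x$ on $[0,1]$, we get
$$\mathbb E\big[Q_je^{a^2Q}\big]\le e(1+2a^2/L)^\ell\,\mathbb EQ_j\le e^3/M .$$
Summing over $j$ proves the third claim. ∎

*Proof of Proposition B.1.* Let $p_0$ and $Z_0$ correspond to $\sigma=0$. Jensen's inequality gives $Z_\sigma\ge Z_0$, so
$$I_1\le\mathbb E\,\mathrm{KL}(p_\sigma\mid p_0)\le\mathbb E\,a\langle\sigma,\phi(X)\rangle\le\sqrt{2DR\,I_1}.$$
The last step is the Donsker–Varadhan inequality: at each fixed point, $a\langle\sigma,\phi\rangle$ is sub-Gaussian with variance proxy $DR$. Thus $I_1\le2DR$.

By Lemma B.3, $\mathbb E\langle\sigma,Y_\sigma\rangle^2\le P\,\mathbb E|Y_\sigma|^2\le C(aD\ell)^2$. Apply the Paley–Zygmund inequality to $\langle\sigma,Y_\sigma\rangle$, Markov's inequality to $|Y_\sigma|^2$, and Chebyshev's inequality to $W_\sigma$. For large $A$, with prior probability at least $c$,
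$$\langle\sigma,P_\sigma\phi\rangle\ge caD\ell,\qquad|P_\sigma\phi|^2\le Ca^2D\ell/(KM).$$

Let $\hat\phi$ be the mean of $\phi$ over $N=\lceil KM/a^2\rceil$ observations. For each such $\sigma$,
$$\mathbb E|\hat\phi|^2\le\frac{Ca^2D\ell}{KM},\qquad\operatorname{var}\langle\sigma,\hat\phi\rangle\le\frac{(aD\ell)^2}{KM}.$$
Since $K\ge A$, the event $\langle\sigma,\hat\phi\rangle>c\sqrt P\,|\hat\phi|$ has joint probability at least $c$. If $\sigma$ is independent of the data, Hoeffding's inequality bounds its probability by $e^{-cP}$.

As $P\ge A$, Lemma A.1(b) gives $I_N\ge cP\ge c'NDR$. By (iv), $n\le N/A$. Lemma A.1(a) now gives $B_n\ge(c'-2/A)DR$. ∎

### B.3 Proof of the Lower Bound

First let $\Delta$ exceed a large constant, and put $D_0=\lfloor\Delta/k\rfloor$. Choose $\kappa$, $L$ and $m^\circ$ from the table, with $\ell=\lfloor D_0/\kappa\rfloor$. Then $D\asymp\Delta$.

| Range | $\kappa$ | $L$ | $m^\circ$ | Order of $R$ |
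|---|---|---|---|---|
| $\Delta\le n^{r/(2r+k)}$ | $1$ | $1$ | $n^{1/(2r+k)}$ | $\Delta n^{-2r/(2r+k)}$ |
| $z\le1$ | $D_0$ | $1$ | $\Delta^{1/r}z^{-1/(2r+k-1)}$ | $z^{2r/(2r+k-1)}$ |
| $z\le1$, $\Delta\ge n^{r/(2r+k)}$ | $\min\{D_0,\lceil A\Delta\sqrt z\rceil\}$ | $1$ | $\Delta^{1/r}$ | $z^{1/2}$ |
| $z>1$ | $\lceil D_0/\rho\rceil$ | $\ell$ | $\kappa^{1/r}$ | $\rho$ |

In the first row, take $M=2\lceil m^\circ\rceil$. In the others, let $M$ be the largest multiple of $L$ with $ALM^r\le D$, so that $M\asymp(D/L)^{1/r}$. Condition (iii) holds: in the third row $\Delta\sqrt z\ge1$, and in the fourth $L\le\log2\Delta$.

Substitution shows that in every row
$$\kappa\lesssim(m^\circ)^r,\qquad M\lesssim m^\circ,\qquad n\kappa^2(m^\circ)^{-2r}\lesssim(m^\circ)^{k-1}M,\qquad m^\circ\gtrsim(\Delta/\log2\Delta)^{1/r}.$$

Set $m=\lceil A'm^\circ\rceil$ and $a=\kappa m^{-r}/A$, with $A'$ a large constant. Then $M\le m$ and $a\le1$, conditions (i) and (iv) hold, and $R$ has the listed order. Moreover $R\le C(A')^{-2r}L$ and $L\le\log2\Delta$. Since $(k-1)/r>1$, condition (ii) holds as well.

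Take $\lfloor d/(kD)\rfloor$ disjoint copies with independent priors. Their Bayes risks add, so $\mathcal R(n,d,\Delta)\ge cdR$. We have $z^{1/2}\le\Delta n^{-2r/(2r+k)}$ exactly when $\Delta\le n^{r/(2r+k)}$. The four rows together therefore give $\mathcal R(n,d,\Delta)\ge cd\rho$.

For bounded $\Delta$, we have $\rho\lesssim n^{-2r/(2r+k)}$. The parameters of the first row, with $D_0=1$, give this rate. ∎

## Appendix C. Proof of Theorem 2.4

The density will be nearly uniform, apart from a rare event on which all coordinates spell out one of many stored words.

Put $\epsilon=(1-r)/4$ and fix $0<\delta<\min\{\epsilon,r/5\}$. Constants may now depend on $\delta$. For an integer $q\to\infty$, set
$$N=\lfloor q^{2-\delta}\rfloor,\qquad h=q^{-1-\delta},\qquad d=\lceil h^{-r}\log^2q\rceil,\qquad j_0=\lceil dq^{-\delta/2}\rceil .$$
Then $d\le q^{1-\delta}$ for large $q$.

### C.1 A Random Code

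A *code* is a list of $N$ words in $\{1,\dots,q\}^d$. A *symbol* is a pair (vertex, letter). Two symbols at different vertices are *adjacent* if some word contains both. Put $c_0=\delta/60$.

**Lemma C.1.** With probability tending to one, a uniformly random code has the following properties.

(a) Its words are distinct. Each symbol lies in at most $2N/q$ words, and each pair of symbols in at most $\log q$.

(b) A symbol outside a word is adjacent to at most $4dq^{-\delta}$ symbols of that word.

(c) If $j\ge j_0$ symbols at distinct vertices share at most $c_0j$ symbols with every word, then they contain at most $j^2/8$ adjacent pairs.

*Proof.* Part (a) follows from binomial tail bounds and a union bound.

For (b), condition on the word and on all letters at the vertex of the symbol. Suppose the symbol lies in at most $2N/q$ words. The adjacencies at the other vertices are then independent, each with probability at most $2q^{-\delta}$. Since $dq^{-\delta}\gg\log q$, Chernoff's bound suffices.

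For (c), fix the $j$ symbols. Their overlaps $t_w$ with the words are independent $\mathrm{Bin}(j,1/q)$ variables. The number of adjacent pairs is at most $\sum_w\binom{t_w}2$. With $\lambda=30\log q/j$,
$$\mathbb E\exp\Big\{\lambda\binom{t_w}2\mathbf 1_{\{t_w\le c_0j\}}\Big\}\le1+\lambda\sum_{t\ge2}\binom t2\frac{(jq^{\delta/4-1})^t}{t!}\le1+\lambda j^2q^{\delta/2-2}.$$
The failure probability is therefore at most $\exp\{-\lambda j^2(1/8-q^{-\delta/2})\}\le q^{-3j}$. There are at most $q^{2j}$ choices of the symbols. ∎

We call such codes *good*.

### C.2 The Density

Fix a good code. Let $I_s=[(s-1)h,sh)$ for $1\le s\le q$, and let $I_s'$ be its middle half. Choose trapezoids $0\le\Lambda_s^-\le\Lambda_s^+\le1$ with Lipschitz constant $C/h$, of the same shape for all $s$, as follows.

- $\Lambda_s^+$ is supported on $I_s$ and equals one on $I_s'$.
- $\Lambda_s^-$ is supported on $I_s'$ and equals one on an interval of length $h/4$.

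Let $b=2a/c_0$, where $a$ satisfies
$$\log(1/h)-1\le a(d-1)/2\le\log(1/h)+3.\tag{6}$$
Summing over symbols $(u,s)$ and $(v,t)$, define
$$g_{uv}(x,y)=a\sum_{\text{adjacent}}\Lambda_s^-(x)\Lambda_t^-(y)-b\sum_{\text{nonadjacent}}\Lambda_s^+(x)\Lambda_t^+(y).$$

Fix a smooth function $\chi$ supported in $(1/2,1)$ with integral one. Obtain the centered potential $f_{uv}$ by applying $g\mapsto g-\chi\int g$ in each variable. It is periodic, bounded by $Cb$, and Lipschitz with constant $Cb/h$. By interpolation, its Hölder and Sobolev norms of order $r$ are at most $Cbh^{-r}=o(1)$. This proves part 1.

Write $H=\sum_{u<v}g_{uv}$. Since $g_{uv}$ is supported on $[0,q^{-\delta}]^2$,
$$\Big|\sum_{u<v}f_{uv}-H\Big|\le Cq^{-\delta}\log q\cdot\#\{u:x_u\ge1/2\}=o(j_0).\tag{7}$$

Say that $x$ *shows* $(u,s)$ if $x_u\in I_s'$, and then put $\lambda_u=\Lambda_s^-(x_u)$. Suppose $x$ shows $j$ symbols. A *best word* is one containing as many of them as possible. Let $T$ be the set of vertices where a given best word is shown, and put $t=|T|$.

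If $j\ge j_0$, the shown symbols contain at least $c_0j(j-t)/2$ nonadjacent pairs. This follows from (c) when $t\le c_0j$, and from (b) otherwise. At most $j(j-t)$ shown pairs are not contained in $T$. By the choice of $b$, the penalties outweigh all rewards outside $T$. Therefore, for every $x$,
$$H\le aj_0^2=o(j_0)\ \text{ if }t<j_0,\qquad H\le a\sum_{\{u,v\}\subset T}\lambda_u\lambda_v\ \text{ if }t\ge j_0.\tag{8}$$

Define three kinds of events.

- $\Omega_0$: fewer than $j_0$ coordinates lie in $[0,q^{-\delta}]$.
- $\Omega_w$: the word $w$ is a best word, and $t>(1-\epsilon)d$.
- $\Omega_w^*$: all of $w$ is shown.

**Lemma C.2.** There is an $a$ satisfying (6) such that, for every word $w$,
$$P_f(\Omega_w^*)=q^{-4\delta}/N,\qquad P_f(\Omega_w)\le2q^{-4\delta}/N.$$
Moreover, the complement of $\Omega_0\cup\bigcup_w\Omega_w$ has probability at most $e^{-j_0/2}$.

*Proof.* The *weight* of a set is the integral of $\exp\sum f_{uv}$ over it. Put $Y_t=\int_{(I_1')^t}\exp\{a\sum_{u<v}\lambda_u\lambda_v\}$. Then
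$$(h/4)^te^{a\binom t2}\le Y_t\le(h/2)^te^{a\binom t2}.\tag{9}$$
The weight of $\Omega_w^*$ is exactly $Y_d$. The weight of $\Omega_0$ is $e^{o(j_0)}$. Here the upper bound follows from (7) and (8), and the lower bound from restricting all coordinates to $(q^{-\delta},1]$.

Outside $\Omega_0$, the set with $t<j_0$ has volume at most $(eq^{-\delta/2})^{j_0}$. For $j_0\le t\le(1-\epsilon)d$, the weight at overlap $t$ is at most
$$e^{o(j_0)}N\binom dtY_t\le e^{o(j_0)}N(Cq^{\delta/2}h^\epsilon)^t.$$
The complement in the lemma thus has weight at most $e^{-j_0}$, which proves the last claim.

Consider the probability measure proportional to the integrand of $Y_t$. By (9) and the nonnegativity of relative entropy, the exponent has mean at least $a\binom t2-t\log2$. The exponent is at most $a(t-1)\sum_u\lambda_u/2$. Hence $a\,\mathbb E\sum_u\lambda_u\ge at-3$ for $t\ge2$. Jensen's inequality gives
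$$Y_{t+1}/Y_t\ge che^{at}\ge ch^{-1+2\epsilon}\qquad\big(t\ge(1-\epsilon)d\big).$$
The error in (7) is at most $d-t$, and $dh^{1-2\epsilon}\to0$. So the weight of $\Omega_w$ is at most
$$Y_d\sum_{i\ge0}(Cdh^{1-2\epsilon})^i\le2Y_d .$$

At the two endpoints of (6), we have $Y_d\le e^{-d}$ and $Y_d\ge e^d$ respectively. Thus $P_f(\bigcup_w\Omega_w^*)$ moves continuously from below $q^{-4\delta}$ to at least $1/3$. The sets $\Omega_w^*$ are disjoint and have equal weight, so a suitable $a$ exists. ∎

### C.3 Marginals

The marginal $p_{uv}(x,y)$ is the expectation of the conditional density of $(X_u,X_v)$ at $(x,y)$, given the other coordinates. Up to a factor $1+o(1)$, this conditional density is the product of the densities proportional to $e^{F_u}$ and $e^{F_v}$, where
$$F_u(x)=\sum_{v'\ne u,v}g_{uv'}(x,X_{v'}).$$
It never exceeds $q^C$, so the complement in Lemma C.2 contributes $o(1)$. On $\Omega_0$ we have $|F_u|\le bj_0=o(1)$, so $\Omega_0$ contributes $1+o(1)$.

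On $\Omega_w$, property (b) and $b\ge a$ give $F_u\le0$ outside $I_{w_u}$. Also $F_u=0$ outside $[0,q^{-\delta}]$. On $I_{w_u}$, any positive maximum of $F_u$ is attained on an interval of length $h/4$. The density proportional to $e^{F_u}$ is therefore at most $2+(4/h)\mathbf 1_{I_{w_u}}$. By (a), the events $\Omega_w$ together contribute at most
$$\frac{Cq^{-4\delta}}N\Big(N+\frac N{qh}+\frac{\log q}{h^2}\Big)=o(1).$$
All these bounds are uniform, which proves part 2.

### C.4 Risk

Put the uniform prior on good codes. Every member of the family has divergence at most $Cd\log q$ from the uniform density. Hence $I_1\le Cd\log q$.

Take $N'=\lceil Nq^{4\delta}\rceil$ observations. Each word is shown in full by some observation with probability at least $1-1/e$. Thus at least $N/4$ words are shown with probability at least $1/2$. If the code is independent of the data, this event has probability at most $2\cdot2^N(N'q^{-d})^{N/4}$. Lemma A.1 gives $I_{N'}\ge cNd\log q$, and then
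$$B_{n'}\ge cq^{-4\delta}d\log q\qquad\text{for all }n'\le c'N.\tag{10}$$

Given $n$, let $s=\lceil\log_2n\rceil$, and take the least $q$ with $sn\le c'N$. Suppose an estimator has loss below $\Gamma=|E|n^{-r/2-\eta}$ with probability at least $1/2$ under every member. Run it on $s$ independent samples, and average the outputs together with the uniform density. The result has risk at most
$$\Gamma+\log(s+1)+Cd\log q/n .$$

Now $q=n^{1/(2-\delta)+o(1)}$ and $d=q^{r(1+\delta)+o(1)}$. If $\delta$ is small enough in terms of $r$ and $\eta$, then $d\le n^{r/2+\eta}$ and this risk contradicts (10). This proves part 3. ∎
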